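# Depths and Lanes: Short Labels and Lower Bounds for Order Maintenance That Forgets Finished Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A race detector for fork-join programs stores labels of past vertices and asks whether they precede the current vertex. The DePa algorithm answers these queries while discarding all data about finished tasks. For a program of nesting depth $F$, its labels have $F$ bits or more, and a query takes $O(1+F/\omega)$ time, where $\omega$ is the word size. We ask whether this is the price of forgetting.

It is not. For computations with $n$ vertices and $\omega=\Omega(\log n)$, we give a deterministic, wait-free algorithm with immutable labels of $3\log n+O(1)$ bits. It keeps $O(1)$ words per active task under any scheduler. Under work stealing, with $O(F\log n)$ words per processor, forks and joins take $O(1)$ time and queries take $O(1+\log F/\log\omega)$ time, at an extra cost of $O(F\log F\log n)$ per steal.

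We also prove two lower bounds, both allowing randomization. First, when $\omega=\Theta(\log n)$ and $\log F\le \log^2\omega/\log\log\omega$, our query time is optimal for space polynomial in $F$ and $\omega$, even if labels may be arbitrarily long. Second, labels that do not depend on the schedule, such as DePa's, need $\Omega(F)$ bits whenever the memory has $o(n/F)$ bits.

## 1 Introduction

Dynamic race detectors for task-parallel programs record, at each memory location, the labels of a few vertices that accessed it. At the next access, an ***order maintenance*** structure decides whether those vertices precede the current one. The detector thus pays for the length of a label at every location, and for a query at every access.

Solutions with constant-size labels and fast queries, such as WSP-Order [UAFL16], make each label a pointer into a shared structure. That structure holds a node for a finished task for as long as any label may refer to it, so it can grow with the total work. Westrick, Wang and Acar's DePa [WWA22] instead *forgets*. It stores only the active task tree, in $O(PF)$ words on $P$ processors. Its labels are plain values that a client may copy or drop without notice.

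A DePa label consists of a dag-depth and a *fork-path*, which has one bit per level of nesting. This works well for shallow programs. But a loop that spawns $m$ tasks one at a time has nesting depth $m$ when written with binary forks, and then both labels and queries are expensive. This raises a question:

> *If finished tasks are forgotten, how much of its path must a label carry, and how fast can a query be?*

We show that the fork-path can be replaced by one integer below $n^2$, which we call a ***lane***. Read as a number, a fork-path is built by merging the paths of two children with the fixed interleaving $x\mapsto 2x$, $x\mapsto 2x+1$. We let each fork choose its interleaving online, according to what its two sides need. A padding rule keeps the whole interleaving in one word and makes the *square root* of the number of lanes subadditive. We call the resulting algorithm **DeLa**, for depths and lanes.

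| Algorithm | Label | Space (words) | Query | Fork, join |
|---|---|---|---|---|
| WSP-Order | pointers | $O(n)$ | $O(1)$ | amortized, using a custom scheduler |
| DePa | $F+O(\log n)$ bits | $O(PF)$ | $O(1+F/\omega)$ | $O(1)$ |
| DeLa, Section 3 | $O(\log n)$ bits | $O(PF)$ | $O(F\log n)$ | $O(F\log n)$ |
| DeLa, Section 4 | $O(\log n)$ bits | $O(PF\log n)$ | $O(1+\frac{\log F}{\log\omega})$ | $O(1)$, plus $O(F\log F\log n)$ per steal |

The space bounds in the table assume $O(PF)$ active tasks, as under work stealing. The fast version of DeLa answers queries in constant time whenever $F=\omega^{O(1)}$, whereas DePa's bound is constant only for $F=O(\omega)$. In exchange, it uses a factor $\log n$ more working space than DePa and makes steals more expensive. Our results are asymptotic, and we report no implementation.

Our contributions are the following.

- Immutable $O(\log n)$-bit labels with $O(1)$ words per active task, maintained wait-free under any scheduler (Section 3). To our knowledge, no earlier parallel algorithm has both bounds.
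- An integration with work stealing that reduces the query time to $O(1+\log F/\log\omega)$ (Section 4).
- A query lower bound for small space and labels of any length. It matches the upper bound when $\omega=\Theta(\log n)$ and $\log F\le\log^2\omega/\log\log\omega$ (Section 5.1).
- A proof that schedule-independent labels need $\Omega(F)$ bits in small space, even with randomization (Section 5.2). DePa's long labels are therefore unavoidable when forgetting is combined with schedule independence.

## 2 Preliminaries

**Tasks and blocks.** A ***task*** executes a sequence of vertices. At the end of a vertex it may fork a left and a right child task. It then resumes with a new vertex once both children finish. We call the two children, with all their descendants, a ***block***. The block has two ***sides***, $\mathsf L$ and $\mathsf R$, and is ***open*** from the fork until the join. The vertex just before it is its ***fork vertex***. The ***nesting depth*** of a vertex is the number of blocks containing it.

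**Dags.** These dependencies form a series-parallel dag. We write $u\preccurlyeq v$ if there is a path, possibly empty, from $u$ to $v$. Two vertices are ***concurrent*** if neither precedes the other. This happens exactly when they lie on opposite sides of some block. The ***dag-depth*** $D(v)$ is the maximum length of a path ending at $v$.

Throughout, $n$ and $F\ge4$ are upper bounds on the number of vertices and on the nesting depth. Logarithms are binary.

**Queries.** A vertex receives its label when it starts, and the label never changes. As in DePa, a query is made by a running vertex $v$. It supplies the label of a vertex $u$ that has already started, and asks whether $u\preccurlyeq v$.

**Machine.** We use a shared-memory word RAM with multiplication and compare-and-swap (CAS). For the algorithms, $\omega\ge c\log n$ for a sufficiently large constant $c$. We count instructions and do not charge for contention.

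## 3 DeLa Algorithm

DeLa labels a vertex $v$ with its dag-depth $D(v)$ and its lane $\Lambda(v)$. The role of the dag-depth is taken from DePa. The lane is interpreted using one word stored at each open block.

### 3.1 Shuffles and Lanes

For a string $\sigma$ over $\{\mathsf L,\mathsf R\}$, indexed from 0, we use the following notation:

- $c_e$ is the number of letters $e$ in $\sigma$.
- $\mathrm{rank}_e(\sigma,x)$ is the number of letters $e$ before position $x$.
- $\mathrm{select}_e(\sigma,x)$ is the position of the letter $e$ of rank $x$, defined for $x<c_e$.
- $\bar e$ is the letter opposite to $e$.

**Definition 1 (Shuffle).** A ***shuffle*** starts as the string $\mathsf{LR}$ and changes only by the operation $\mathrm{fit}(\sigma,d_{\mathsf L},d_{\mathsf R})$. Let $e$ be the last letter of $\sigma$. The operation has two steps.

1. If $c_e<d_e$, append letters $e$ until $c_e=d_e$.
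2. If $c_{\bar e}<d_{\bar e}$, let $g$ be the largest power of two with $g\le\sqrt{c_{\mathsf L}c_{\mathsf R}}$. Append between $g$ and $2g-1$ letters $e$ so that $g$ divides $|\sigma|$. We call this a ***padding***. Then append letters $\bar e$ until $c_{\bar e}=d_{\bar e}$.

A shuffle only grows by appending, and after a fit it has at least $d_e$ copies of each letter $e$. The next two lemmas show that paddings are small enough to keep the shuffle short, and large enough to make it compressible.

**Lemma 1 (Shuffle Length).** *Let $A_{\mathsf L},A_{\mathsf R}\ge1$. If every fit has $d_{\mathsf L}\le A_{\mathsf L}$ and $d_{\mathsf R}\le A_{\mathsf R}$, then always $\sqrt{|\sigma|}\le\sqrt{A_{\mathsf L}}+\sqrt{A_{\mathsf R}}$.*

*Proof.* We show that between operations, with $e$ the last letter,
$$c_e\le A_e\qquad\text{and}\qquad c_{\bar e}\le A_{\bar e}+2\sqrt{A_{\mathsf L}A_{\mathsf R}}.$$
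This holds initially, and step 1 preserves it. If step 2 pads, then just before the padding $c_e\le A_e$ and $c_{\bar e}<A_{\bar e}$. The padding therefore adds fewer than $2\sqrt{A_{\mathsf L}A_{\mathsf R}}$ letters $e$. Afterwards the last letter is $\bar e$ and $c_{\bar e}=d_{\bar e}\le A_{\bar e}$, so the invariant holds with the letters exchanged. Adding the two inequalities gives the lemma. ∎

**Lemma 2 (Shuffle Encoding).** *A shuffle of length $m$ consists of $O(\log m)$ runs of equal letters and can be stored in $O(\log m)$ bits. On this representation, length, access, rank, select and fit take $O(\log n)$ time when all lengths are $n^{O(1)}$.*

*Proof.* Suppose there have been $J$ paddings. The $j$th uses the value $g_j$ and ends at length $m_j$. Since runs alternate, the numbers $m_1,\dots,m_J$ and $m$ determine the string.

The counts never decrease, so neither does $g_j$. We store the successive differences of $\log g_j$ in unary, using $O(J+\log m)$ bits. We store $J$, $m$ and each integer $m_j/g_j$ in a self-delimiting binary code, which takes $O(1+\log z)$ bits for an integer $z\ge 1$.

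Just before padding $j$, let $\nu_j$ be the smaller count and $\rho_j\nu_j$ the larger. Put $q_j=1+\frac12\sqrt{\rho_j}\ge\frac32$. We have $g_j>\frac12\nu_j\sqrt{\rho_j}$, so
$$\frac{m_j}{g_j}\le\frac{2\rho_j\nu_j+2g_j}{g_j}\le4\sqrt{\rho_j}+2\le 8q_j .$$

Paddings $j$ and $j+1$ append opposite letters, at least $g_j$ of each. Hence $\nu_{j+2}\ge\nu_j+g_j\ge q_j\nu_j$. Telescoping separately over odd and even $j$ gives $\prod_{j\le J-2}q_j\le m^2$. Each of the last two factors is at most $m$, so $\prod_{j\le J}q_j\le m^4$.

It follows that $J=O(\log m)$ and that the code has $O(\log m)$ bits. Each operation decodes the list of runs, scans it, and re-encodes it if necessary. ∎

Each block $b$ owns a shuffle $\sigma(b)$.

**Definition 2 (Lane).** Let $v$ lie in blocks $b_0,\dots,b_{f-1}$, outermost first, on sides $e_0,\dots,e_{f-1}$. Put
$$x_f(v)=0,\qquad x_i(v)=\mathrm{select}_{e_i}\bigl(\sigma(b_i),x_{i+1}(v)\bigr).$$
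The lane of $v$ is $\Lambda(v)=x_0(v)$. It is ***reserved*** once the shuffles are long enough for all these positions to exist.

A reserved lane never changes, because shuffles only grow. All vertices of a task have the same lane. A left child has the lane of its parent, because every shuffle begins with $\mathsf L$.

### 3.2 Identifying Precedence

Fix $v$ as in Definition 2. Let $p_i$ be the fork vertex of $b_i$, and put $p_f=v$, so that $p_0\preccurlyeq\dots\preccurlyeq p_f$. Let $\sigma_i$ be the value of $\sigma(b_i)$ at some moment while $v$ is running. These moments need not coincide.

To ***decode*** an integer $x$, consider the levels $i=0,\dots,f-1$ in order. If position $x$ of $\sigma_i$ exists and holds $e_i$, replace $x$ by $\mathrm{rank}_{e_i}(\sigma_i,x)$ and continue. Otherwise stop. Let $\mathrm{exit}(x)$ be the level at which decoding stops, or $f$ if it never does.

A vertex's lane may have been computed through shuffles that have since been discarded. Decoding then passes it through unrelated shuffles. The next lemma shows that this does no harm.

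**Lemma 3 (Precedence).** *Suppose every vertex's lane is reserved when the vertex starts. Then for every vertex $u$ of the computation, including those that start after $v$,*
$$u\preccurlyeq v\iff D(u)\le D\bigl(p_{\mathrm{exit}(\Lambda(u))}\bigr).$$
*Moreover, concurrent vertices have different lanes.*

*Proof.* Let $j$ be the number of leading levels at which $u$ and $v$ lie on the same side of the same block, and let $r=\mathrm{exit}(\Lambda(u))$. If decoding reaches a level $i\le j$, its value there is $x_i(u)$. It can stop at $i<j$ only because $\sigma_i$ is too short. There are three cases.

- Suppose $u\preccurlyeq v$. Then $u$'s lane was reserved before the shuffles were read, so $r\ge j$. We claim that $u\preccurlyeq p_j$, which is immediate if $j=f$. If $j<f$, then $u$ lies in the task that forked $b_j$ or in one of its descendants. It is not on side $e_j$ of $b_j$, by the choice of $j$. It is neither on the other side nor after $b_j$, since $u\preccurlyeq v$. This proves the claim, and so $D(u)\le D(p_j)\le D(p_r)$.

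- Suppose $v\preccurlyeq u$ and $u\ne v$. Then $D(u)>D(v)\ge D(p_r)$.

- Suppose $u$ and $v$ are concurrent. Then $j<f$ and $u$ lies on side $\bar e_j$ of $b_j$. Position $x_j(u)$ of $\sigma_j$ either does not exist or holds $\bar e_j$, so $r\le j$. Hence $D(u)>D(p_j)\ge D(p_r)$.

In the last case $r<f=\mathrm{exit}(\Lambda(v))$, so the two lanes differ. ∎

### 3.3 Algorithm

It remains to reserve lanes concurrently. Only a right child needs a new lane, and it obtains one by walking toward the root. Each block records its shuffle in the field `mix`, and the number of positions that each side requires in the field `need`. In the code below, `twice` executes its line two times.

```
fork, at the end of vertex p:
    b ← new record { depth = D(p), lane = Λ(p),
                     up = innermost block and side containing p, if any,
                     mix = LR, need[L] = 1, need[R] = 1 }
    the left child starts with label  (b.depth + 1, b.lane)
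    the right child starts with label (b.depth + 1, acquire(b))

join of b, whose children end with vertices u and u':
    resume with label (1 + max(D(u), D(u')), b.lane);  free b

acquire(b):
    x ← 0;  e ← R
    loop
        twice: old ← b.mix;  CAS(b.mix, old, fit(old, b.need[L], b.need[R]))
        x ← select_e(b.mix, x)
        if b.up is empty: return x
        (b', e) ← b.up
        twice: old ← b'.need[e];  CAS(b'.need[e], old, max(old, |b.mix|))
        b ← b'

query by v on the label (d, x):
    return d ≤ D(p_exit(x))
```

A vertex that follows another without a fork keeps the lane and adds one to the depth.

A query can decode without storing the list of its ancestors. Since select is increasing, $\mathrm{exit}(x)$ is found by a single top-down scan, and the querying processor uses $O(F)$ words of scratch space to reverse the `up` chain for that scan.

Attempting each CAS exactly twice is the double-refresh technique of [ADT95, Jay02]. In each `twice` line, call the CAS target the *cell* and the other fields read its *sources*.

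**Lemma 4 (Refresh).** *After the first `twice` line, `b.mix` has at least as many letters $e$ as `b.need[e]` specified when the line began, for both letters $e$. After the second, `b'.need[e]` is at least the length that `b.mix` had when the line began.*

*Proof.* Cells and sources only grow, so a cell never returns to an earlier value. If either of our CAS operations succeeds, the claim is immediate.

Suppose both fail, and let $z$ be the value seen by our second read of the cell. Since our first CAS failed, $z$ was written after our first read. Since our second CAS failed, another processor replaced $z$ while our line was executing. That processor read $z$ before reading its sources, so it read its sources after our line began.

Its sources are the same as ours. For a `mix` cell this is clear. For a `need` cell, the source is the shuffle of an open block of the child task on that side, and a task has only one open block at a time. The value it wrote therefore satisfies the claim. ∎

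**Theorem 1 (DeLa Correctness).** *Under any schedule, `acquire` reserves and returns the lane of the right child, and every query is answered correctly.*

*Proof.* At the top of the loop, `b.need[e]` $>x$. This holds initially. By Lemma 4, the select is then defined, and its result is smaller than the length of `b.mix`. By Lemma 4 again, the invariant holds at the next block. Thus `acquire` computes the positions of Definition 2.

Every other vertex inherits a reserved lane, or is the first vertex of the root and has lane 0. Operations access only blocks that contain the calling task, and these have not been freed. The result now follows from Lemma 3. ∎

### 3.4 Cost Analysis

Let $\mathrm{wd}(\tau)$ be the largest number of pairwise concurrent vertices in task $\tau$ and its descendants. Let $\mathrm{wd}\le n$ be its value at the root.

**Theorem 2 (DeLa Cost).** *Under any schedule:*

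1. *Every lane is smaller than $\mathrm{wd}^2$, so a label has at most $3\log n+O(1)$ bits.*
2. *DeLa stores $O(1)$ words per open block and per running task, and nothing about closed blocks. A query uses $O(F)$ words of scratch space.*
3. *A join takes $O(1)$ steps. A fork, including `acquire`, and a query each take $O(F\log n)$ steps, regardless of what other processors do.*

*Proof.* We show by induction from the leaves that every block forked by a task $\tau$ has a shuffle of length at most $\mathrm{wd}(\tau)^2$.

Let the block's children be $\tau_{\mathsf L}$ and $\tau_{\mathsf R}$. The field `need[e]` is always either 1 or a length attained by the shuffle of a block of $\tau_e$. By induction it is at most $\mathrm{wd}(\tau_e)^2$. Lemma 1 bounds the length of the shuffle by
$$\bigl(\mathrm{wd}(\tau_{\mathsf L})+\mathrm{wd}(\tau_{\mathsf R})\bigr)^2\le\mathrm{wd}(\tau)^2 .$$

A lane is either 0 or a position in a shuffle, which gives (1). By Lemma 2 every shuffle fits in one word, which gives (2) and allows it to be updated by CAS. Finally, `acquire` and a query each perform $O(1)$ shuffle operations per enclosing block, which gives (3). ∎

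## 4 Integration with Work-Stealing

The costs in Theorem 2 come from visiting all enclosing blocks. We now arrange for this to happen only $O(1)$ times per steal.

**The scheduler.** We assume ordinary work stealing [BL99]. At a fork, a processor pushes the right child onto its deque and executes the left child. If the right child is still there afterwards, the processor executes it, and we call the block ***inlined***. Otherwise the block is ***stolen***, and the last processor to finish a child resumes the parent. Thieves take the oldest entry of a deque. We use two standard consequences.

- **(S1)** When a block is stolen, every block that contains it on its left side has already been stolen.
- **(S2)** At most $O(PF)$ blocks are open at any time.

**The serialized dag.** Form a dag $G'$ by treating each inlined block as sequential code that runs the left child and then the right child. This is a fork-join dag on the same vertices, and its blocks are the stolen blocks. The execution is a valid schedule of $G'$. Write $\preccurlyeq'$ for its order.

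In this section, *depths and lanes refer to $G'$*. We can run the algorithm of Section 3 on $G'$ although a fork does not yet know whether it will be stolen:

- Every fork creates a record. The left child's label is the same whether or not the block is stolen later.
- An inlined right child keeps the lane and adds one to the depth of the preceding vertex. So does the vertex after an inlined block.
- A thief calls `acquire`, skipping the inlined enclosing blocks. By (S1), these are exactly the enclosing blocks whose right child has been started without a steal, which a flag records.

**Searching a stack.** Queries will make two searches of the following kind.

**Lemma 5 (Stack Rank).** *A stack of at most $N$ increasing one-word keys can be kept in $O(N)$ words with $O(1)$-time push and pop, so that the number of keys at most a given value is found in $O(1+\log N/\log\omega)$ time. Alternatively, the search time can be $O(\sqrt{\log N/\log\log N})$.*

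*Proof.* The dynamic fusion nodes of Pătraşcu and Thorup [PT14] support insertion, deletion and rank on up to $\omega^{1/4}$ keys, deterministically, in constant time and linear space. Let $B\ge2$ be a power of two of this order.

Store the $i$th key, $i\ge1$, in the node named $(h,\lfloor i/B^{h+1}\rfloor)$, where $B^h$ is the largest power of $B$ dividing $i$. Each node has fewer than $B$ keys, and a push or pop changes one node.

To search, start with $r=0$. For $h=\lfloor\log_BN\rfloor,\dots,0$, count the keys at most the given value in node $(h,r/B^{h+1})$, and add $B^h$ times this count to $r$. Each step determines one base-$B$ digit of the answer.

For the alternative bound, use the structure of Andersson and Thorup [AT07, Theorem 5 of the arXiv version]. It is deterministic, has linear space, performs updates at a given position in constant time, and searches in $O(\sqrt{\log N/\log\log N})$ time. Store each key's stack position with the key. ∎

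**Segments.** A ***segment*** begins at the first vertex of the root, at the first vertex of a stolen child, or at the vertex following a stolen block. It continues on the same processor until that processor finishes the root or a child of a stolen block. An execution with $s$ steals has $2s+1$ segments.

All vertices of a segment have the same lane. Each vertex other than the first has just one immediate predecessor in $G'$, namely the previous vertex of the segment.

A processor keeps two private structures for its current segment, whose first vertex we call $v_0$.

1. The ***lane index*** maps $x$ to $\theta(x)=D(p_{\mathrm{exit}(x)})$, as defined in Section 3.2 for $v_0$ in $G'$. It is built when $v_0$ starts and is not changed during the segment.
2. The ***depth stack*** has two keys for each inlined block that contains the current vertex on its right side. They are the depths of the first vertices of the block's left and right children. Listed outermost block first, the keys strictly increase. They are also saved in the block's record.

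**Lemma 6 (Two Searches).** *Let $v$ be the current vertex, and let $u$ be a vertex that has started. Then $u\preccurlyeq v$ if and only if both of the following hold:*

- *(a) $\Lambda(u)=\Lambda(v)$ or $D(u)\le\theta(\Lambda(u))$;*
- *(b) the number of keys at most $D(u)$ in the depth stack is even.*

*Proof.* We first show that (a) is equivalent to $u\preccurlyeq'v$. By Lemma 3, the inequality in (a) says exactly that $u\preccurlyeq'v_0$.

A predecessor of $v$ in $G'$ either precedes $v_0$ or lies in the segment, so it satisfies (a). Conversely, $u\preccurlyeq'v_0$ implies $u\preccurlyeq'v$. If instead the lanes are equal, then $u$ and $v$ are comparable in $G'$ by Lemma 3. No proper successor of $v$ has started, so again $u\preccurlyeq'v$.

The order $\preccurlyeq'$ extends $\preccurlyeq$, so we may now assume $u\preccurlyeq'v$. Then $u\preccurlyeq v$ fails exactly when some inlined block has $u$ on its left and $v$ on its right.

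Consider an inlined block with $v$ on its right, and let its keys be $d<d'$. A predecessor of $v$ in $G'$ has depth less than $d$ if it is outside the block. Its depth is in $[d,d')$ if it is on the left side, and at least $d'$ if it is on the right side. So $u\preccurlyeq v$ holds exactly when $D(u)$ lies in none of these disjoint intervals, which is (b). ∎

**Lemma 7 (Building the Index).** *The function $\theta$ is constant on each of $O(F\log n)$ intervals that partition the nonnegative integers. These intervals can be listed in order in $O(F\log F\log n)$ time.*

*Proof.* For levels $i<j$, let $E_{i,j}(x)$ be the first level in $[i,j)$ at which decoding stops when it is started at level $i$ with value $x$. Put $E_{i,j}(x)=j$ if there is none. By Lemma 2, $E_{i,i+1}$ is described by $O(\log n)$ intervals.

Decoding through levels $[i,j)$ maps the integers that pass, in increasing order, to $0,1,2,\dots$. Hence for $i<j<k$, the sequence $E_{i,k}$ is obtained from $E_{i,j}$ by replacing its occurrences of $j$, in order, with $E_{j,k}(0),E_{j,k}(1),\dots$.

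The result has at most as many intervals as the two inputs together, and a simultaneous scan computes it in linear time. Combining the levels in a balanced binary tree gives $\mathrm{exit}$, and hence $\theta$, within the stated bounds. ∎

**Theorem 3 (DeLa with Work Stealing).** *Under work stealing, DeLa has labels of $3\log n+O(1)$ bits and uses $O(PF\log n)$ words. Starting a segment takes $O(F\log F\log n)$ steps, and this occurs twice per steal and once for the root. Apart from this, forks and joins take $O(1)$ steps. A query reads only private memory and takes*
$$O\!\left(\min\left\{1+\frac{\log F}{\log\omega},\ \sqrt{\frac{\log F}{\log\log F}}\right\}\right)$$
*steps. All bounds are deterministic and worst-case.*

*Proof.* At the start of a segment, the processor first calls `acquire` if it is starting a stolen child. It then empties both private structures and walks up the enclosing records. It pushes the saved keys onto the depth stack, and the interval endpoints from Lemma 7 onto a second stack for the lane index.

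Within a segment, a fork creates one record, starting an inlined right child pushes two keys, and joining an inlined block pops two keys. The space bound follows from (S2) and Lemma 7.

By Lemma 6, a query makes two searches among $N=O(F\log n)$ keys. Since $\log n\le\omega$, Lemma 5 gives the first time bound. That bound is constant if $F\le\omega$. Otherwise $N=O(F^2)$, and the alternative in Lemma 5 gives the second bound. ∎

## 5 Lower Bounds

Both lower bounds already hold on one processor that executes left children first.

**Histories.** Write $\mathtt{f}$ for a fork, $\mathtt{s}$ for the switch from a left child to its sibling, and $\mathtt{j}$ for a join. A ***program*** is a word generated by
$$Z\to\varepsilon\mid Z\,\mathtt f\,Z\,\mathtt s\,Z\,\mathtt j .$$
A ***history*** is a prefix of a program, and vertices correspond to histories. If $x$ is a prefix of $y$, their vertices are concurrent exactly when
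$$\text{some block has its }\mathtt f\text{ in }x,\text{ its }\mathtt s\text{ in }y\text{ after }x,\text{ and no }\mathtt j\text{ in }y.\tag{$*$}$$

**Schemes.** A ***scheme*** assigns to each history a label and a memory of $S$ words. Both may be arbitrary functions of the history and of a shared random string. A query $(u,v)$ reads the label of $u$ and the random string for free, and adaptively probes words of the memory at $v$. All other state, including the label of $v$, counts as memory. Updates cost nothing.

A scheme has error $\epsilon$ if it answers each query correctly with probability at least $1-\epsilon$, on every program with at most $n$ vertices and nesting depth at most $F$.

### 5.1 Query Time

**Theorem 4 (Query Lower Bound).** *Let $\omega=\Theta(\log n)$ and $\omega\le S\le2^\omega$. Every scheme with error $1/3$, whatever its label length, makes*
$$\Omega\!\left(\min\left\{\frac{\log F}{\log\omega},\ \frac{\log\omega}{\log\log S}\right\}\right)$$
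*probes on some query.*

The bound has the form known for predecessor search [BF02, SV08], and we use the same round-elimination framework [MNSW98]. The additional difficulty is that a query is not a key chosen by an adversary. It is a label that the scheme chose itself, knowing the entire history up to that point. Our hard programs must hide the future even from someone who has seen all of the past.

A ***game*** is a distribution $\mu$ on pairs $(x,y)$ of histories, with $x$ a prefix of $y$. It has ***size*** $(n_0,F_0)$ if every $y$ extends to a program $\bar y$ with at most $n_0$ vertices and nesting depth at most $F_0$.

Alice receives $x$ and Bob receives $y$. They alternate messages, of $a=\lceil\log S\rceil$ bits from Alice and $\omega$ bits from Bob. Alice then announces whether $(*)$ holds. A scheme with $t$ probes gives a protocol with $2t$ messages, starting with Alice. Errors are averaged over $\mu$, so random choices can always be fixed.

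We use two standard facts. Here $\|\cdot\|$ is total variation distance and $\mathcal L$ denotes a distribution.

- **Pinsker's and Jensen's inequalities** give $\mathbb E\,\|\mathcal L(M\mid U,V)-\mathcal L(M\mid V)\|\le\sqrt{I(M;U\mid V)}$.
- **Correlated sampling** [Hol07]. Two players who know distributions $\pi$ and $\pi'$ on a finite set can, with shared randomness and no communication, draw samples from $\pi$ and $\pi'$ respectively that differ with probability at most $2\|\pi-\pi'\|$.

We define two operations on games, one for each player's message.

**Concatenation.** The game $\mathrm{cat}_h(\mu)$ draws independent pairs $(x_1,y_1),\dots,(x_h,y_h)$ from $\mu$ and a uniform $j\in\{1,\dots,h\}$. Its inputs are
$$X=y_1\cdots y_{j-1}x_j,\qquad Y=y_1\cdots y_h .$$
It has size $(hn_0,hF_0)$. Every $\mathtt s$ and $\mathtt j$ in $y_i$ belongs to a block opened in $y_i$. By $(*)$, the answer for $(X,Y)$ is therefore the answer for $(x_j,y_j)$.

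**Lemma 8 (Removing Bob's Message).** *A protocol for $\mathrm{cat}_h(\mu)$ in which Bob starts gives a protocol for $\mu$ without that first message. The error increases by at most $\sqrt{\omega/h}$.*

*Proof.* Take the protocol to be deterministic, with first message $M$. By the chain rule, $\sum_jI(M;y_j\mid y_{<j})\le\omega$.

Given $(x,y)$, the players publicly draw $j$, the histories $y_{<j}$, and a message $m$ from $\mathcal L(M\mid y_{<j})$. They set $(x_j,y_j)=(x,y)$. Bob draws $y_{>j}$ conditioned on $y_{\le j}$ and $M=m$, or arbitrarily if this event is impossible. They continue the protocol as if $m$ had been sent.

Had $m$ been drawn from $\mathcal L(M\mid y_{\le j})$, the simulation would be exact. The expected distance between the two distributions is at most $\sqrt{\omega/h}$. ∎

**Substitution.** The game $\mathrm{sub}_k(\mu)$ replaces vertices by independent copies of the game, to depth $k$.

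For every address $\alpha\in\{0,\dots,n_0-1\}^{<k}$, draw $y_\alpha$ independently from Bob's marginal distribution under $\mu$. Call this whole family $T$. Define programs $Z_\alpha$ as follows. If $|\alpha|=k$, then $Z_\alpha$ is empty. Otherwise, $Z_\alpha$ is $\bar y_\alpha$ with $Z_{\alpha r}$ inserted after its first $r$ symbols, for each $0\le r\le|y_\alpha|$. Let $Z$ be the program at the empty address.

Next draw $r_1,\dots,r_k$ in order, where $r_i$ is distributed as $|x|$ under $\mu$ conditioned on $y=y_{r_1\cdots r_{i-1}}$. Independently draw a uniform $i\in\{1,\dots,k\}$, and put $\alpha=r_1\cdots r_{i-1}$. The inputs are two prefixes of $Z$:

- Alice's history $X$ ends where the empty program $Z_{r_1\cdots r_k}$ was inserted.
- Bob's history $Y$ ends just after the inserted program $Z_{\alpha|y_\alpha|}$.

The game has size $(n_0^k,kF_0)$. The history $Y$ consists of an initial history followed by $y_\alpha$ with complete programs inserted. The history $X$ ends within the insertion at position $r_i$.

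No block of the initial history has its $\mathtt s$ in $Y$ after $X$, and every block inserted into $y_\alpha$ has its $\mathtt j$ in $Y$. So only blocks of $y_\alpha$ can satisfy $(*)$. The answer for $(X,Y)$ is thus the answer for $(x,y_\alpha)$, where $x$ is the prefix of $y_\alpha$ of length $r_i$.

**Lemma 9 (Removing Alice's Message).** *A protocol for $\mathrm{sub}_k(\mu)$ in which Alice starts gives a protocol for $\mu$ without that first message. The error increases by at most $2\sqrt{a/k}$.*

*Proof.* Take the protocol to be deterministic. Its first message $M$ is a function of $T$ and $r_1,\dots,r_k$, and does not depend on $i$. The chain rule gives
$$\sum_{i=1}^k I(M;r_i\mid T,r_{<i})\le a .$$

Given $(x,y)$, the players publicly draw $i$, the address $\alpha=r_{<i}$, and all $y_\beta$ with $\beta\ne\alpha$, from their joint distribution. They set $y_\alpha=y$ and $r_i=|x|$. The choice of $\alpha$ depends only on histories at its proper prefixes, so $(i,T,r_{\le i})$ has the correct distribution.

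Bob knows $T$ and $\alpha$. He can therefore compute $Y$ and the distribution $\pi'=\mathcal L(M\mid T,r_{<i})$.

Alice does not know all of $T$. However, the distribution of $r_{>i}$ involves only public histories, and $X$ depends on $y_\alpha$ only through its prefix $x$. She can therefore compute the joint distribution of $(X,M)$ given $(T,r_{\le i})$. In particular, she knows $\pi=\mathcal L(M\mid T,r_{\le i})$.

The players use correlated sampling to draw $m$ from $\pi$ and $m'$ from $\pi'$. Alice then draws $X$ from her distribution conditioned on $M=m$. The pair $(X,Y)$ is distributed exactly as in $\mathrm{sub}_k(\mu)$, and $m$ is the message that Alice would send on $X$.

They continue the protocol, with Bob assuming that $m'$ was sent. The simulation is exact unless $m\ne m'$, which has probability at most $2\,\mathbb E\|\pi-\pi'\|\le2\sqrt{a/k}$. ∎

*Proof of Theorem 4.* In the game $\mu_0$, let $x=\mathtt f$, and let $y$ be $\mathtt{fs}$ or $\mathtt{fsj}$ with equal probability. This game has size $(4,1)$. Without communication, Alice errs with probability $1/2$. In particular, at least one probe is needed.

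For $t\ge1$, put
$$h=400t^2\omega,\qquad k=1600t^2a,\qquad \mu_{i+1}=\mathrm{sub}_k(\mathrm{cat}_h(\mu_i)).$$
Suppose $\mu_t$ has a protocol with $2t$ messages, starting with Alice, and error $1/3$. Apply Lemmas 9 and 8 alternately. Each application adds at most $1/(20t)$ to the error. We obtain a protocol for $\mu_0$ with no messages and error at most $1/3+1/10<1/2$, a contradiction.

Hence no scheme with $t$ probes exists if $\mu_t$ has size at most $(n,F)$. The nesting depth of $\mu_t$ is at most $(hk)^t$. The vertex bounds satisfy $n_{i+1}=(hn_i)^k$, so induction gives $\log n_t\le(2k)^t\log(4h)$.

Now suppose that $t$ is at most $\delta$ times the minimum in the theorem, for a small constant $\delta>0$. Then $t\le\log\omega\le a\le\omega$, so $h\le400\omega^3$ and $k\le1600a^3$. For $\delta$ small enough,
$$(hk)^t=\omega^{O(t)}\le F$$
and
$$\log n_t\le2^{O(t\log\log S)}\cdot O(\log\omega)\le O(\sqrt\omega\log\omega)\le\log n .$$
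The last inequality uses that $\omega$ is large, which follows from $t\ge1$ when $\delta$ is small. ∎

**Corollary 1 (Optimal Query Time).** *Let $\omega=\Theta(\log n)$, and consider algorithms with $(F\omega)^{O(1)}$ words per processor.*

1. *If $\log F\le\log^2\omega/\log\log\omega$, the optimal worst-case query time is $\Theta(1+\log F/\log\omega)$.*
2. *As a function of $F$ alone, maximized over $\omega$, it is $\Theta(\sqrt{\log F/\log\log F})$.*

*DeLa attains both bounds under work stealing.*

*Proof.* The upper bounds are Theorem 3. In (1), $\log\log S=O(\log\log\omega)$, so the minimum in Theorem 4 is $\Omega(\log F/\log\omega)$. For (2), choose $\log\omega=\lceil\sqrt{\log F\log\log F}\rceil$. Then $\log\log S=O(\log\log F)$, and both terms in Theorem 4 are $\Omega(\sqrt{\log F/\log\log F})$. ∎

### 5.2 Schedule-Independent Labels

A lane depends on the order in which tasks ran, whereas a DePa label does not. We show that some such dependence is necessary for short labels in small space.

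A ***pedigree scheme*** is a scheme in which the label of $u$ depends only on the random string and on the sub-dag of $u$'s predecessors, with sides marked. Any labeling that is computed online from the dag and is independent of the schedule has this property, since one possible schedule executes only $u$'s predecessors before $u$. The memory may still depend on the entire history.

Let $H_2$ denote the binary entropy function.

**Theorem 5 (Pedigree Lower Bound).** *Let $N\ge1$ be an integer and $n\ge6NF+1$. A pedigree scheme with $\ell$-bit labels, $S$ words of memory and error $\epsilon<1/2$ satisfies*
$$\ell\ \ge\ F\left(1-H_2(\epsilon)-\frac{S\omega}{2N}\right),$$
*however many probes it makes.*

*Proof.* Draw $i\in\{1,\dots,F\}$ and $z\in\{\mathsf L,\mathsf R\}^{i-1}$ uniformly, and write $C=(i,z)$. For each side $e$ and each $j\le N$, independently draw a uniform string $U_{e,j}$ of length $F$ that begins with $ze$.

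In our program, a task forks once if its fork-path is a proper prefix of one of these strings, and otherwise does not fork. There are at most $2NF$ blocks, and hence at most $6NF+1$ vertices.

Let $v$ be the last vertex of the task with fork-path $z\mathsf R$, and let $M$ be the memory at $v$. Draw a side $E$ and an index $J$ uniformly and independently. Let $u$ be the only vertex of the task with fork-path $U=U_{E,J}$. Then $u$ has started when $v$ runs, and $u\preccurlyeq v$ exactly when $E=\mathsf R$.

Fix the random string so that the average error is at most $\epsilon$. The predecessors of $u$ form a path determined by $U$, so the label $\lambda$ of $u$ is a function of $U$. Fano's inequality gives
$$1-H_2(\epsilon)\le I(E;\lambda,M\mid C)=I(E;\lambda\mid C)+I(E;M\mid\lambda,C).$$

For the first term, $U$ is uniform and independent of $i$. Its first $i-1$ letters are $z$, and its $i$th letter is $E$. The chain rule over the letters of $U$ gives $I(E;\lambda\mid C)=I(U;\lambda)/F\le\ell/F$.

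For the second term, $E$ and $\lambda$ are functions of $(U,C)$, and $(E,J)$ is independent of $(M,C)$. Therefore
$$I(E;M\mid\lambda,C)\le I(U,E,J;M\mid C)=\frac1{2N}\sum_{e,j}I(U_{e,j};M\mid C)\le\frac{S\omega}{2N}.$$
The last step uses the independence of the strings given $C$. Combining the three inequalities proves the theorem. ∎

With $o(n/F)$ bits of memory, error $1/3$ thus requires labels of $\Omega(F)$ bits, and vanishing error requires $(1-o(1))F$ bits. In the latter case DePa's one bit per level is optimal, including the constant.

For example, let $S$ be polynomial in $F$, let $n$ be a sufficiently larger polynomial, and let $\omega=\Theta(\log n)$. Then pedigrees need $\Omega(F)$ bits, while DeLa's labels have $O(\log F)$ bits.

## 6 Related Work

The closest work is DePa [WWA22]. We take from it the query model, the restriction to the active task tree, and the comparison of a dag-depth with the depth of a suspended ancestor. The use of processor-local copies, refreshed at steals, is also theirs. Offset-span labels [Mel91] likewise need no record of finished tasks, but take $\Theta(F)$ words in the worst case.

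SP-bags [FL97], SP-order and SP-hybrid [BFGL04], the dynamic program structure tree [RZS+12], and WSP-Order [UAFL16] represent vertices by references into a structure. Their space can be reduced by tracking which references the client still holds, but it then depends on how many are held. DeLa's space does not. Treating stolen and unstolen forks in separate tiers, as we do in Section 4, goes back to SP-hybrid.

Task recycling [DS90] and epoch-based detectors [FF09, KAB22] label an access with a task identifier and a clock, and interpret that label using a vector indexed by identifiers. A lane resembles a recycled identifier, and $\theta$ plays the role of the vector. Our assignment of identifiers makes this vector representable in $O(F)$ words, however many tasks are logically parallel.

**Labels for growing trees.** Cohen, Kaplan and Milo [CKM02] show that immutable ancestry labels for a growing tree need linearly many bits when queries see only labels. Theorem 2 avoids this obstacle by keeping one shuffle at each open ancestor. Theorem 5 shows that limited memory does not remove it for pedigrees, a notion introduced for parallel random-number generation [LSS12].

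Online house numbering [DFGK17] limits how often each label changes, whereas our labels never change. Rounding intervals so that they have short descriptions is familiar from static ancestry labeling [DKR15]. Navigating a tree of bit strings by rank and select is the mechanism of wavelet trees [GGV03]. We are not aware of an earlier use of the online padding rule of Definition 1.

**Lower bounds.** The outline of Theorem 4 and the argument of Lemma 8 follow the round-elimination proofs for predecessor search [MNSW98, SV08]. Simulating a message that tells its receiver little by joint sampling is a standard idea in information complexity [BR11]. The substitution game adapts these tools to labels that may depend on the whole past. We know of no earlier super-constant cell-probe lower bound for fork-join precedence queries.

## 7 Conclusion

Forgetting finished tasks does not force a label to carry its fork-path. We have shown that:

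1. Labels of $O(\log n)$ bits and $O(1)$ words per active task suffice under any scheduler.
2. With a factor $\log n$ more space, work stealing supports queries in time that is optimal in the range of Corollary 1.
3. Small space does force $\Omega(F)$-bit labels when they must be independent of the schedule.

It remains open whether the query time of Theorem 3 can be achieved in parallel with one-word labels and only $O(PF)$ words.

## References

- [ADT95] Y. Afek, D. Dauber, D. Touitou. Wait-free made fast. STOC 1995.
- [AT07] A. Andersson, M. Thorup. Dynamic ordered sets with exponential search trees. *J. ACM*, 2007. arXiv:cs/0210006.
- [BF02] P. Beame, F. Fich. Optimal bounds for the predecessor problem and related problems. *JCSS*, 2002.
- [BFGL04] M. Bender, J. Fineman, S. Gilbert, C. Leiserson. On-the-fly maintenance of series-parallel relationships in fork-join multithreaded programs. SPAA 2004.
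- [BL99] R. Blumofe, C. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM*, 1999.
- [BR11] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.
- [CKM02] E. Cohen, H. Kaplan, T. Milo. Labeling dynamic XML trees. PODS 2002.
- [DFGK17] W. Devanny, J. Fineman, M. Goodrich, T. Kopelowitz. The online house numbering problem: min-max online list labeling. ESA 2017.
- [DKR15] S. Dahlgaard, M. Knudsen, N. Rotbart. A simple and optimal ancestry labeling scheme for trees. ICALP 2015.
- [DS90] A. Dinning, E. Schonberg. An empirical comparison of monitoring algorithms for access anomaly detection. PPoPP 1990.
- [FF09] C. Flanagan, S. Freund. FastTrack: efficient and precise dynamic race detection. PLDI 2009.
- [FL97] M. Feng, C. Leiserson. Efficient detection of determinacy races in Cilk programs. SPAA 1997.
- [GGV03] R. Grossi, A. Gupta, J. Vitter. High-order entropy-compressed text indexes. SODA 2003.
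- [Hol07] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.
- [Jay02] P. Jayanti. f-arrays: implementation and applications. PODC 2002.
- [KAB22] S. Kumar, A. Agrawal, S. Biswas. Efficient data race detection of async-finish programs using vector clocks. PMAM 2022.
- [LSS12] C. Leiserson, T. Schardl, J. Sukha. Deterministic parallel random-number generation for dynamic-multithreading platforms. PPoPP 2012.
- [Mel91] J. Mellor-Crummey. On-the-fly detection of data races for programs with nested fork-join parallelism. Supercomputing 1991.
- [MNSW98] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- [PT14] M. Pătraşcu, M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. FOCS 2014. arXiv:1408.3045.
- [RZS+12] R. Raman, J. Zhao, V. Sarkar, M. Vechev, E. Yahav. Scalable and precise dynamic datarace detection for structured parallelism. PLDI 2012.
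- [SV08] P. Sen, S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *JCSS*, 2008. arXiv:cs/0309033.
- [UAFL16] R. Utterback, K. Agrawal, J. Fineman, I. Lee. Provably good and practically efficient parallel race detection for fork-join programs. SPAA 2016.
- [WWA22] S. Westrick, L. Wang, U. Acar. DePa: simple, provably efficient, and practical order maintenance for task parallelism. arXiv:2204.14168, 2022.
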